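\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{problem}{Problem Statement}

\title{\LARGE \bf Exact Gain Limits for Model-Free Safety at a Wall\\
with Cascaded Proportional Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how aggressive a safe velocity may be when it is tracked by feedback alone.
We consider a robot that starts from rest near a flat wall and is driven by any number of nested proportional loops.
The plant is a chain of integrators, and plant and controller gains vary arbitrarily in time within positive intervals.
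When each tracking loop is at least four times faster than the tracking loop around it, we find the exact largest safe barrier gain.
It lies between $\lambda/4$ and $8\lambda/27$, where $\lambda$ is the smallest bandwidth of the velocity loop.
Under the same separation, we obtain the exact input-to-state safety margin and a necessary and sufficient test for monotone, locally Lipschitz barrier gains.
The factor four cannot be lowered: below it, there are stable cascades that hit the wall although they are never commanded towards it.
For geometrically spaced loops, we find the exact safe spacing for every depth and every level of uncertainty.
\end{abstract}

\section{INTRODUCTION}

Many robots accept velocity commands and conceal their dynamics behind a tracking controller.
Molnar, Cosner, Singletary, Ubellacker and Ames~\cite{Molnar2022} showed how to use this interface for safety.
A control barrier function (CBF)~\cite{Ames2017} with gain $\alpha$ restricts the commanded velocity.
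If the tracking error decays exponentially with rate ${\lambda>\alpha}$, the robot is safe from suitable initial conditions.
Among the controllers analyzed in~\cite{Molnar2022}, such decay under a varying command is obtained with model-based feedforward.
The controller that uses only the velocity error is shown to be input-to-state safe (ISSf)~\cite{Kolathaya2019}, which permits a bounded violation.

Later works relaxed the tracking requirement by simulation functions~\cite{Cohen2024}, predictive CBFs~\cite{Compton2024}, recurrent tracking functions~\cite{Liu2025} and singular perturbations~\cite{DiGregorio2026}, while~\cite{Ames2026} composes certificates across layers.
These give sufficient conditions, based on a tracking certificate, a prediction of the full system, or a robustness margin.
The funnel-based CBFs of~\cite{Lanza2026} are model-free at higher relative degree, but they redesign the lowest-level input.
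We ask instead for necessary and sufficient conditions when the robot keeps its ordinary nested loops, such as the velocity, attitude and rate loops of a drone, and their gains are known only up to intervals.

We answer this for a flat boundary and an uncertain chain of integrators, with three main contributions.
First, if the tracking loops are separated by a factor of four, we give the largest safe $\alpha$ and the smallest ISSf margin.
Time-varying gains turn out to be no more restrictive for $\alpha$ than one constant choice, in which the loops are alternately as slow and as fast as possible.
Second, under the same separation, we characterize the safe nonlinear barrier gains.
With a speed limit, one braking trajectory decides safety for all gain histories and all safe commands.
Third, we find the exact spacing that geometrically tuned loops need.
For deep cascades it is about $3.2336$ with known gains, and it tends to $4$ as the uncertainty grows.

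Several ingredients have a history.
With one tracking loop and constant gains, ${\alpha\le\lambda/4}$ is just critical damping.
With constant gains and more loops, sufficiency of the factor four follows from Hutchinson's theorem on real zeros~\cite{Hutchinson1923}, and such ratios are used to shape transients in~\cite{Kim2003}.
The disconjugacy criteria of Hartman and Levin~\cite{Hartman1969,Levin1969} extend this sufficiency to varying controller gains if the plant is fixed.
The constant $3.2336$ comes from the study of real zeros in~\cite{Katkova2003}, and series with alternating coefficient ratios, like ours, were studied in~\cite{Nguyen2021}.
Triangular invariant cones underlie nonovershooting control~\cite{Krstic2006} and exponential CBFs~\cite{Nguyen2016}, where they are built by differentiating along a known model.
Our main tool is a cone that is common to all plants and controllers in the uncertainty class, and that persists up to the exact threshold.

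Section~\ref{sec:prelim} collects facts on positive systems.
Section~\ref{sec:theory} states and proves the results.
Section~\ref{sec:examples} gives examples, including one with no safe barrier gain, and Section~\ref{sec:conclusions} concludes.

\section{PRELIMINARIES}
\label{sec:prelim}

Inequalities between vectors or matrices are entrywise.
A matrix is {\em Metzler} if its off-diagonal entries are nonnegative.
We often use that an alternating sum with nonincreasing magnitudes lies between any two consecutive partial sums.

\subsection{Cascades and Comparison Matrices}

A {\em cascade} of $r$ loops with input $v_1$ is the system:
\begin{equation}
\dot x_i=g_i x_{i+1},\quad v_{i+1}=k_i(v_i-x_i),\quad i=1,\dots,r,
\label{eq:cascade}
\end{equation}
where ${x_{r+1}=v_{r+1}}$ is the control input and $v_i$ is the command for $x_i$.
The gains ${\omega=(g,k)}$ are measurable functions of time with values in intervals:
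\begin{equation*}
0<g_i^-\le g_i(t)\le g_i^+,\qquad 0<k_i^-\le k_i(t)\le k_i^+.
\end{equation*}
This includes unknown inertias and sector-bounded nonlinearities in the plant or the controller.
The {\em bandwidth} $g_ik_i$ of loop $i$ lies between:
\begin{equation*}
\lambda_i=g_i^-k_i^-\quad\text{and}\quad\Lambda_i=g_i^+k_i^+.
\end{equation*}
We write~(\ref{eq:cascade}) as ${\dot x=A_\omega x+B_\omega v_1}$, where ${B_\omega\ge0}$.
For constant gains with bandwidths $\kappa_i$, it is equivalent to:
\begin{equation}
p\Big(\!-\frac{\rm d}{{\rm d}t}\Big)x_1=v_1,\qquad
p(s)=\sum_{j=0}^{r}\frac{(-s)^j}{\kappa_1\cdots\kappa_j}.
\label{eq:p}
\end{equation}

\begin{definition}
An invertible matrix ${C\ge0}$ with first row ${(1,0,\dots,0)}$ is a {\em comparison matrix} if ${CA_\omega C^{-1}}$ is Metzler for every admissible value of $\omega$.
\end{definition}

Metzler systems with nonnegative forcing preserve the nonnegative orthant~\cite{Angeli2003}.
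Hence, if ${\dot\xi=A_{\omega(t)}\xi+f(t)}$ with ${f\ge0}$ and ${C\xi(0)\ge0}$, then:
\begin{equation}
C\xi(t)\ge0,\qquad \xi_1(t)\ge{\rm e}^{-\nu t}\xi_1(0),\qquad\forall t\ge0,
\label{eq:comparison}
\end{equation}
where $\nu$ bounds the magnitude of the first diagonal entry of ${CA_\omega C^{-1}}$.
Moreover, each $A_\omega$ is then Hurwitz.
Indeed, a Metzler matrix has a real rightmost eigenvalue, and the characteristic polynomial, a multiple of $p(-s)$, has positive coefficients.

\subsection{Nonnegative Impulse Responses}

Our lower bounds use the following classical observation.

\begin{lemma}\label{lem:necessary}
\textit{
Let ${r\ge2}$ and let the gains be constant.
Suppose that ${x(0)=(1,0,\dots,0)}$ and ${v_1\ge0}$ imply ${x_1(t)\ge0}$, ${\forall t\ge0}$.
Then $p$ has a zero ${\mu>0}$ such that on ${[0,\mu)}$:
\begin{equation}
p>0,\quad p'<0,\quad p''>0,\quad p\,p''\le(p')^2.
\label{eq:necessary}
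\end{equation}
In particular, ${\kappa_2\ge2\kappa_1}$.
}
\end{lemma}

\begin{proof}
The impulse response $w$ of $1/p(-s)$ is nonnegative, since otherwise a short and large pulse in $v_1$ makes $x_1$ negative.
The Laplace transform of a nonnegative function is singular at its abscissa of convergence~\cite[Ch.~II]{Widder1941}.
Thus $p$ has a real zero $\mu$, and all its zeros have real part at least $\mu$.
Since ${p>0}$ on ${(-\infty,0]}$, we have ${\mu>0}$.
For ${s<\mu}$, the polynomial ${\sigma\mapsto p(s-\sigma)}$ is Hurwitz, so its coefficients are positive.
This gives the first three inequalities.
The fourth is the log-convexity of ${1/p(s)=\int_0^\infty{\rm e}^{st}w(t)\,{\rm d}t}$.
At ${s=0}$ it reads ${\kappa_2\ge2\kappa_1}$.
\end{proof}

\section{LIMITS OF MODEL-FREE SAFETY}
\label{sec:theory}

Let ${h=x_1}$ be the distance of the robot from a wall and ${\dot h=x_2}$ its velocity, so that ${g_1=1}$.
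The {\em tracking loops} ${i=2,\dots,r}$ of~(\ref{eq:cascade}), with ${r\ge2}$, follow a velocity command $v_2$.
As in~\cite{Molnar2022}, this command is a {\em safe velocity}:
\begin{equation}
v_2\ge-\varphi(h)\quad\text{whenever } h>0.
\label{eq:safe_velocity}
\end{equation}
Otherwise $v_2$ is an arbitrary measurable, locally bounded signal.
The {\em barrier gain} ${\varphi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}}$ is locally Lipschitz and nondecreasing, and it vanishes exactly at $0$.

\begin{definition}
The barrier gain $\varphi$ is {\em safe} if ${h(t)>0}$, ${\forall t\ge0}$, for every gain history, every safe velocity, and every start from rest, ${x(0)=(h_0,0,\dots,0)}$ with ${h_0>0}$.
\end{definition}

The unsafe motions constructed below all reach ${h<0}$.

\begin{problem}
\textit{Given the gain intervals, find all safe barrier gains.}
\end{problem}

If ${\varphi(h)=\alpha h}$, the barrier acts as one more loop.
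We set ${k_1=\lambda_1=\Lambda_1=\alpha}$ and ${v_1=h+v_2/\alpha}$, and~(\ref{eq:safe_velocity}) becomes ${v_1\ge0}$.
From now on, $p$ denotes the polynomial~(\ref{eq:p}) of the {\em alternating gains}, which are maximal in odd loops and minimal in even loops:
\begin{equation}
(\kappa_1,\kappa_2,\kappa_3,\kappa_4,\kappa_5,\dots)
=(\alpha,\lambda_2,\Lambda_3,\lambda_4,\Lambda_5,\dots).
\label{eq:alternating}
\end{equation}

\subsection{A Common Invariant Cone}

The following lemma provides the cone ${\{x:Cx\ge0\}}$ behind all our safety guarantees.

\begin{lemma}\label{lem:cone}
\textit{
A cascade~(\ref{eq:cascade}) has a comparison matrix in each of the following cases.
\begin{itemize}
\item[(a)] ${\lambda_{i+1}\ge4\Lambda_i}$ for ${1\le i<r}$.
\item[(b)] ${g_1=1}$, ${k_1=\alpha}$, ${\lambda_{i+1}\ge\Lambda_i}$ for ${1\le i<r}$, $p$ has a zero ${\mu\in(0,\lambda_2]}$, and:
\begin{align}
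\lambda_3+2\mu-\mu^2/\lambda_2&\ge4\Lambda_2&&\text{if }r\ge3,\label{eq:gap2}\\
\lambda_{i+1}+3\lambda_{i-1}&\ge4\Lambda_i&&\text{for }3\le i<r.\label{eq:gapi}
\end{align}
\end{itemize}
In case (b), the barrier gain ${\varphi(h)=\alpha h}$ is safe.
}
\end{lemma}

\begin{proof}
To study $A_\omega$, set ${v_1=0}$.
Let $z_i$ and $e_i$ be $x_i$ and ${x_i-v_i}$ divided by ${k_1^+\cdots k_{i-1}^+}$.
This scaling is positive and fixes $x_1$, so we may work with $z$.
With ${a_i=g_ik_i^+}$, ${\theta_i=k_i/k_i^+}$ and ${\vartheta_i=k_i^-/k_i^+}$, we have:
\begin{align*}
&\dot z_i=a_iz_{i+1},&&z_{r+1}=-\theta_re_r,\\
&e_1=z_1,&&e_{i+1}=z_{i+1}+\theta_ie_i,
\end{align*}
where ${\vartheta_i\le\theta_i\le1}$ and ${\lambda_i\le\vartheta_ia_i\le a_i\le\Lambda_i}$.

We take ${C=(c_{ij})=R^{-1}}$ with $R$ unit lower triangular.
The entries of ${M=CA_\omega R}$ are:
\begin{equation*}
M_{il}=\sum_{j\le i}c_{ij}a_jz_{j+1},
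\end{equation*}
evaluated with ${(z_1,\dots,z_r)}$ equal to column $l$ of $R$.
For ${i<l}$ this is $a_{l-1}$ or $0$.
It remains to treat ${i>l}$ and to show ${C\ge0}$.

{\em Standard columns.}
Call column $l$ standard if its nonzero entries are ${1,-2,\vartheta_{l+1}}$ in rows ${l,l+1,l+2}$, as far as these rows exist.
We take all columns standard in case (a), and all but the first in case (b).
For a standard column $l$ and ${i>l}$, the identity ${CR=I}$ gives:
\begin{equation}
c_{il}=2c_{i,l+1}-\vartheta_{l+1}c_{i,l+2},
\label{eq:recursion}
\end{equation}
with ${c_{ii}=1}$ and ${c_{i,i+1}=0}$.
Downward induction on $l$ yields ${0<c_{i,l+1}\le c_{il}\le2c_{i,l+1}}$.

On a standard column with ${l<r}$ we have ${e_l=1}$ and ${e_{l+1}\le-1}$.
If ${l=r-1}$, this gives ${z_{r+1}\ge\vartheta_r}$.
If ${l<r-1}$, then ${e_{l+2}\le\vartheta_{l+1}-\theta_{l+1}\le0}$, so ${e_r\le0}$ and ${z_{r+1}\ge0}$.
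In both situations, with ${\beta=c_{il}/c_{i,l+1}\in[1,2]}$:
\begin{equation}
M_{il}\ge c_{i,l-1}a_{l-1}+c_{i,l+1}(\lambda_{l+1}-2\beta\Lambda_l),
\label{eq:entry}
\end{equation}
where the first term is absent for ${l=1}$.
This proves (a).

In case (b) with ${l\ge3}$, equation~(\ref{eq:recursion}) for column ${l-1}$ gives ${c_{i,l-1}\ge(2\beta-1)c_{i,l+1}}$.
Therefore:
\begin{equation*}
M_{il}/c_{i,l+1}\ge(2\beta-1)\lambda_{l-1}+\lambda_{l+1}-2\beta\Lambda_l.
\end{equation*}
As ${\lambda_{l-1}\le\Lambda_l}$, the right-hand side is smallest at ${\beta=2}$, where it is nonnegative by~(\ref{eq:gapi}).

{\em First column in case (b).}
Mark quantities at the alternating gains by a star.
Put ${t_j=\mu^j/(\kappa_1\cdots\kappa_j)}$ and ${\pi_j=\theta_1^*\cdots\theta_j^*}$.
Then ${t_1\ge\dots\ge t_r}$ and ${1=\pi_1\ge\dots\ge\pi_r}$.
Define:
\begin{equation*}
z_{j+1}^*=(-1)^j\pi_jt_j,\qquad j=0,\dots,r,
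\end{equation*}
and let ${R_1=(z_1^*,\dots,z_r^*)}$ be the first column.
Since ${a_j^*\theta_j^*=\kappa_j}$, we have ${a_j^*z_{j+1}^*=-\mu z_j^*}$.
By ${p(\mu)=0}$:
\begin{equation*}
e_j^*=\pi_{j-1}\sum_{m<j}(-1)^mt_m=-\pi_{j-1}\sum_{m=j}^{r}(-1)^mt_m.
\end{equation*}
Thus ${z_{r+1}^*=-\theta_r^*e_r^*}$, and $e_j^*$ is nonnegative for odd $j$ and nonpositive for even $j$.

Now keep the state $R_1$ and take arbitrary gains.
If ${e_j\le e_j^*}$, these signs give ${\theta_je_j\le\theta_je_j^*\le\theta_j^*e_j^*}$.
By induction, ${e_j\le e_j^*}$ for all $j$, and ${z_{r+1}\ge z_{r+1}^*}$.
The signs of $z_{j+1}^*$ also give ${a_jz_{j+1}^*\ge a_j^*z_{j+1}^*}$.
Consequently:
\begin{equation}
A_\omega R_1+\mu R_1\ge0.
\label{eq:first_column}
\end{equation}

For ${i>1}$, ${CR=I}$ gives ${c_{i1}=\sum_{j=1}^{i-1}(-1)^{j+1}\pi_jt_jc_{i,j+1}}$.
The magnitudes in this sum are nonincreasing, so:
\begin{equation}
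c_{i1}\ge t_1c_{i2}-t_2c_{i3}\ge0.
\label{eq:ci1}
\end{equation}
Hence ${C\ge0}$, and multiplying~(\ref{eq:first_column}) by $C$ shows ${M_{i1}\ge0}$ for ${i>1}$.

{\em Second column in case (b).}
Using~(\ref{eq:ci1}) and ${a_1=\alpha}$ in~(\ref{eq:entry}):
\begin{equation*}
M_{i2}/c_{i3}\ge\beta\mu-\mu^2/\lambda_2+\lambda_3-2\beta\Lambda_2.
\end{equation*}
This is smallest at ${\beta=2}$, where it is nonnegative by~(\ref{eq:gap2}).

Finally, a start from rest has ${Cx(0)\ge0}$, and ${B_\omega v_1\ge0}$ as long as ${h>0}$.
By~(\ref{eq:comparison}), ${h(t)\ge{\rm e}^{-\nu t}h_0}$, which proves safety.
\end{proof}

\subsection{Main Results}

We first consider tracking loops that are well separated from each other.

\begin{assumption}\label{assum:separation}
${\lambda_{i+1}\ge4\Lambda_i}$ for ${2\le i<r}$.
\end{assumption}

This does not involve the barrier gain, and it is void for ${r=2}$.
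Example~\ref{ex:retreat} shows that with any smaller constant there may be no safe barrier gain.

\begin{theorem}\label{thm:linear}
\textit{
Under Assumption~\ref{assum:separation}, the barrier gain ${\varphi(h)=\alpha h}$ is safe if and only if:
\begin{equation}
\alpha\le\alpha^*=\max_{0\le s\le\lambda_2}F(s),\quad
F(s)=\sum_{j=1}^{r}\frac{(-1)^{j-1}s^j}{\kappa_2\cdots\kappa_j},
\label{eq:alpha_star}
\end{equation}
with $\kappa_j$ from~(\ref{eq:alternating}).
Moreover, ${\lambda_2/4\le\alpha^*\le8\lambda_2/27}$.
}
\end{theorem}

\begin{proof}
On ${[0,\lambda_2]}$ the terms of $F$ have nonincreasing magnitudes, and ${\kappa_3\ge4\lambda_2}$ if ${r\ge3}$.
Thus:
\begin{equation*}
s(1-s/\lambda_2)\le F(s)\le s\big(1-s/(2\lambda_2)\big)^2.
\end{equation*}
Maximizing gives the bounds on $\alpha^*$.

Note that ${p=1-F/\alpha}$.
If ${\alpha\le\alpha^*}$, then ${\alpha\le\lambda_2}$ and $p$ has a zero in ${(0,\lambda_2]}$.
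Assumption~\ref{assum:separation} implies~(\ref{eq:gap2},~\ref{eq:gapi}), so Lemma~\ref{lem:cone}(b) gives safety.

Conversely, let the barrier gain be safe, and apply Lemma~\ref{lem:necessary} to the alternating gains.
From the third term on, the terms of $F'(\lambda_2)$ decrease in magnitude, so ${F'(\lambda_2)\le1-2+3/4<0}$.
Hence ${p'(\lambda_2)>0}$, and~(\ref{eq:necessary}) forces ${\mu\le\lambda_2}$.
It follows that ${\alpha=F(\mu)\le\alpha^*}$.
\end{proof}

\begin{remark}\label{rem:concave}
A nonlinear barrier gain cannot improve this slope at the wall.
If ${\varphi(h)\ge\alpha h}$ near $0$ with ${\alpha>\alpha^*}$, we may take a motion that crosses the wall for the linear gain and scale it down until it satisfies~(\ref{eq:safe_velocity}).
In particular, under Assumption~\ref{assum:separation}, a concave $\varphi$ is safe if and only if ${\varphi'(0)\le\alpha^*}$.
\end{remark}

Away from the wall, nonlinear gains can do better.
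To characterize them, define the {\em worst-case robot} by ${\dot x_1=x_2}$, ${x_{r+1}=v_{r+1}}$ and, for ${i=2,\dots,r}$:
\begin{align}
\begin{split}
\dot x_i&=\min\{g_i^-x_{i+1},\,g_i^+x_{i+1}\},\\
v_{i+1}&=\min\{k_i^-(v_i-x_i),\,k_i^+(v_i-x_i)\}.
\end{split}
\label{eq:worst}
\end{align}
Its motions are motions of~(\ref{eq:cascade}) for particular gain histories.
For ${D>0}$, let $\varphi_D$ equal $\varphi$ on ${[0,D]}$, $0$ to the left and $\varphi(D)$ to the right.
The {\em braking run} from $D$ is the solution of~(\ref{eq:worst}) with:
\begin{equation*}
v_2=-\varphi_D(x_1),\qquad x(0)=(D,-\varphi(D),0,\dots,0).
\end{equation*}
This system is globally Lipschitz.
We denote the first component of the run by $H_D$.
For ${t\le0}$ the robot cruises, with ${H_D(t)=D-\varphi(D)t}$.

\begin{theorem}\label{thm:nonlinear}
\textit{
Under Assumption~\ref{assum:separation}, a barrier gain $\varphi$ is safe if and only if ${H_D(t)>0}$ for all ${t\ge0}$ and ${D>0}$.
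If $\varphi$ is constant on ${[D,\infty)}$, it is enough to check this one $D$.
}
\end{theorem}

The proof compares a motion with all time shifts of the run, an idea borrowed from the sliding method~\cite{Berestycki1991}.

\begin{proof}
Write the tracking loops as ${\dot y=A_\omega y+B_\omega v_2}$, with ${y=(x_2,\dots,x_r)}$.
They form a cascade, which has a comparison matrix $C$ by Lemma~\ref{lem:cone}(a).
At any $(y,v_2)$, the vector field~(\ref{eq:worst}) is entrywise at most ${A_\omega y+B_\omega v_2}$, for every $\omega$.
For the last entry this follows by induction along the commands.
Hence, if $y$ is any motion with command $v_2$ and $\hat y$ is a worst-case motion with command ${\hat v_2\le v_2}$, then~(\ref{eq:comparison}) applies to ${y-\hat y}$:
\begin{equation}
C\big(y(0)-\hat y(0)\big)\ge0\ \Rightarrow\ x_2(t)\ge\hat x_2(t),\ \forall t\ge0.
\label{eq:order}
\end{equation}

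Fix $D$, put ${V=\varphi(D)}$ and ${H=H_D}$, and let $\hat y$ belong to the braking run.
Applying~(\ref{eq:comparison}) to $-\hat y$ for ${t\ge0}$, and recalling the cruise for ${t\le0}$, we get:
\begin{equation}
C\hat y(t)\le0,\qquad\dot H(t)<0,\qquad\forall t\in\mathbb R.
\label{eq:run}
\end{equation}

{\em Necessity.}
If $H$ reaches zero, it becomes negative by~(\ref{eq:run}).
Start from rest with constant gains and ${v_2=-V}$.
Then ${x_2\le0}$ by~(\ref{eq:comparison}), and ${y(t)\to(-V,0,\dots,0)}$ because $A_\omega$ is Hurwitz.
Given $T$, choose $h_0$ so that ${h(T)=D}$.
Up to time $T$ we have ${h\ge D}$, so the command is a safe velocity.
After $T$, follow~(\ref{eq:worst}) with ${v_2=-\varphi_D(h)}$.
For large $T$, continuous dependence on initial conditions shows that $h$ becomes negative.

{\em Sufficiency.}
Let ${H>0}$.
We first show ${H(t)\to0}$.
Otherwise the command of the run stays below $-c$ for some ${c\in(0,V]}$.
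Then~(\ref{eq:order}), with the constant motion ${y=(-c,0,\dots,0)}$ and ${v_2=-c}$, gives ${\dot H\le-c}$, which contradicts ${H>0}$.
So $H$ is a decreasing $C^1$ diffeomorphism from $\mathbb R$ onto $\mathbb R_{>0}$.

Take a motion from rest with ${h>0}$ and ${v_2\ge-\varphi_D(h)}$ on ${[0,T]}$.
Define:
\begin{equation*}
\tau(t)=H^{-1}(h(t)),\qquad E(t)=\int_0^t\max\{\dot\tau-1,0\}\,{\rm d}s.
\end{equation*}
Fix ${t\le T}$ and put ${\sigma=\tau(t)-t}$.
For ${s\in[0,t]}$ we have ${\tau(s)\ge\sigma+s-E(t)}$.
Since ${\varphi_D\circ H}$ is nonincreasing and locally Lipschitz:
\begin{equation*}
v_2(s)+L_1E(t)\ge-\varphi_D\big(H(\sigma+s)\big).
\end{equation*}
Here and below, $L_1,L_2,L_3$ are independent of ${s,t\in[0,T]}$.
For the given gain history, adding the constant $L_1E(t)$ to the command changes $x_2(t)$ by at most $L_2E(t)$, by linearity.
Apply~(\ref{eq:order}) to this modified motion and ${\hat y(\sigma+\cdot)}$.
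The initial condition holds by~(\ref{eq:run}), and we obtain:
\begin{equation*}
\dot H(\tau(t))\,\dot\tau(t)=x_2(t)\ge\dot H(\tau(t))-L_2E(t).
\end{equation*}
As ${\dot H\circ\tau}$ is negative and bounded away from zero on ${[0,T]}$, this gives ${\dot E\le L_3E}$.
Since ${E(0)=0}$, we have ${E\equiv0}$, and therefore:
\begin{equation}
h(t)\ge H\big(H^{-1}(h_0)+t\big).
\label{eq:envelope}
\end{equation}

Suppose that a motion satisfying~(\ref{eq:safe_velocity}) reaches the wall for the first time at $T_0$.
Choose ${D\ge\max_{[0,T_0]}h}$, or a $D$ beyond which $\varphi$ is constant.
Then~(\ref{eq:envelope}) holds for all ${t<T_0}$, so ${h(T_0)>0}$, a contradiction.
\end{proof}

\subsection{Effect of Disturbances}

Bounded effects of gravity, friction or wind can be modeled by ${\dot x_i=g_ix_{i+1}+d_i}$ with ${|d_i(t)|\le\delta_i}$, ${i=1,\dots,r}$.
For this system, the ISSf estimate of~\cite[Cor.~1]{Molnar2022} has an exact counterpart.

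\begin{corollary}\label{cor:ISSf}
\textit{
Let Assumption~\ref{assum:separation} hold, let ${\alpha\le\alpha^*}$, and let ${v_2\ge-\alpha h}$ at all times.
Every motion from rest with ${h_0\ge0}$ satisfies:
\begin{equation*}
h(t)\ge-\gamma,\qquad
\gamma=\frac1\alpha\sum_{i=1}^r\frac{\delta_i}{g_i^-k_2^-\cdots k_i^-}.
\end{equation*}
No smaller $\gamma$ has this property.
}
\end{corollary}

\begin{proof}
Let $A_\omega$ refer to all $r$ loops, let $C$ come from Lemma~\ref{lem:cone}(b), and let $A_-$ correspond to minimal gains.
Define ${\hat x=(-\gamma,\delta_1/g_1^-,\dots,\delta_{r-1}/g_{r-1}^-)}$.
At this state, with minimal gains and ${v_1=0}$, induction gives:
\begin{equation*}
v_i-\hat x_i=\sum_{j=i}^r\frac{\delta_j}{g_j^-k_i^-\cdots k_j^-}\ge0.
\end{equation*}
Hence ${A_-\hat x=\delta}$.
Larger gains only increase the commands, so ${A_\omega\hat x\ge\delta}$ for all $\omega$.
Also, ${-C\hat x=\int_0^\infty C{\rm e}^{A_-t}\delta\,{\rm d}t\ge0}$ by~(\ref{eq:comparison}).
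Thus ${\xi=x-\hat x}$ has ${C\xi(0)\ge0}$ and forcing ${A_\omega\hat x+d+B_\omega v_1\ge0}$, and~(\ref{eq:comparison}) gives ${h+\gamma\ge0}$.
With minimal gains, ${v_1=0}$ and ${d=-\delta}$, the state converges to $\hat x$, which proves sharpness.
\end{proof}

\subsection{Geometrically Spaced Loops}

A common tuning rule makes each loop faster than the previous one by a fixed factor.
We now drop Assumption~\ref{assum:separation} and find how small this factor may be.
Consider a {\em spacing} ${\rho>0}$ and an {\em uncertainty} ${\Gamma\ge1}$:
\begin{equation}
\Lambda_1=\alpha,\quad\lambda_i=\rho\Lambda_{i-1},\quad\Lambda_i=\Gamma\lambda_i,\quad i=2,\dots,r.
\label{eq:geometric}
\end{equation}
The uncertainty may be split in any way between plant and controller.
The polynomial ${\Theta(y)=p(\lambda_2y)}$ is:
\begin{equation*}
\Theta(y)=\sum_{j=0}^r b_j(-y)^j,\quad
b_j=\rho^{j(3-j)/2}\,\Gamma^{-2\lfloor(j-1)^2/4\rfloor}.
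\end{equation*}

\begin{theorem}\label{thm:geometric}
\textit{
Let ${r\ge2}$ and let~(\ref{eq:geometric}) hold.
The barrier gain ${\varphi(h)=\alpha h}$ is safe if and only if ${\rho\ge\rho_r(\Gamma)}$, where:
\begin{equation*}
\rho_r(\Gamma)=\inf\{\rho\ge2:\Theta\text{ has a zero in }(0,1)\}.
\end{equation*}
Moreover, ${4-\Gamma^{-2}\le\rho_r(\Gamma)\le4}$.
}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:necessary}, safety requires ${\rho\ge2}$, which we assume.
Put ${G=\Gamma^{-2}}$ and ${b_j=0}$ for ${j>r}$.
Up to index $r$, the coefficients are ${1,\rho,\rho,G,G^2/\rho^2,\dots}$, and ${b_{j+1}\le b_j/8}$ for ${j\ge4}$.
For ${0<y<1}$:
\begin{equation}
\rho\frac{\partial\Theta}{\partial\rho}=-\rho y(1-y)-(2b_4y^4-5b_5y^5+\dots)<0.
\label{eq:monotone}
\end{equation}
At ${\rho=4}$ we have ${\Theta(1/2)\le0}$, so ${\rho_r(\Gamma)\le4}$.
Furthermore, ${\Theta(1)>0}$ unless ${(r,\Gamma)=(3,1)}$.
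In that case ${\Theta=(1-y)(1+y+y^2-\rho y)}$, and ${\rho_3(1)=3}$.

{\em Necessity.}
Take $\mu$ from Lemma~\ref{lem:necessary} for the alternating gains.
If ${\mu<\lambda_2}$, then ${\rho\ge\rho_r(\Gamma)}$ by definition.
Suppose ${\mu\ge\lambda_2}$, and put ${N=-\Theta'(1)}$.
By~(\ref{eq:necessary}) and continuity:
\begin{equation}
N\ge0,\quad\Theta''(1)\ge0,\quad\Theta(1)\Theta''(1)\le N^2.
\label{eq:at_one}
\end{equation}
Since ${b_1=b_2}$, we also have:
\begin{equation}
\Theta''(1)+2N=\sum_{j\ge4}(-1)^jj(j-3)b_j.
\label{eq:identity}
\end{equation}

For ${r\le3}$ this forces ${N=\Theta''(1)=0}$.
Then ${\mu=\lambda_2}$, because ${p'<0}$ before $\mu$, and so ${\Theta(1)=0}$.
Thus ${(r,\Gamma)=(3,1)}$ and ${N=3-\rho=0}$, that is, ${\rho=\rho_3(1)}$.

For ${r\ge4}$, the inequality of arithmetic and geometric means gives ${\rho/2+\rho/2+4b_4\ge3G^{2/3}\ge3G}$.
Therefore:
\begin{equation*}
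N\le3G-\rho-4b_4+5b_5\le\tfrac58b_4.
\end{equation*}
On the other hand, ${\Theta(1)\ge b_4-b_5\ge\frac78b_4}$, and~(\ref{eq:identity}) gives ${\Theta''(1)\ge4b_4-10b_5-2N\ge\frac32b_4}$.
This contradicts~(\ref{eq:at_one}).

{\em Sufficiency.}
Let ${\rho\ge\rho_r(\Gamma)}$.
If ${(r,\Gamma,\rho)=(3,1,3)}$, Lemma~\ref{lem:cone}(b) applies with ${\mu=\lambda_2}$ and equality in~(\ref{eq:gap2}).
Otherwise $\Theta$ has a zero ${y\in(0,1)}$.
This follows from~(\ref{eq:monotone}) for ${\rho>\rho_r(\Gamma)}$, and by a limit at ${\rho=\rho_r(\Gamma)}$, where $\Theta(0)$ and $\Theta(1)$ are positive.
Put ${\mu=\lambda_2y}$ and ${\varepsilon=4-\rho}$.
Conditions~(\ref{eq:gap2},~\ref{eq:gapi}) become:
\begin{equation}
\varepsilon\le y(2-y)/\Gamma,\qquad\rho\varepsilon\le3G.
\label{eq:to_check}
\end{equation}

From ${\Theta(y)=0}$ we get:
\begin{equation}
1-\rho y(1-y)=(1-2y)^2+\varepsilon y(1-y)\le Gy^3.
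\label{eq:root}
\end{equation}
Since ${G\le1}$, this implies:
\begin{equation*}
\varepsilon\le G\,\frac{y^3-(1-2y)^2}{y(1-y)}
=G\Big(y(2-y)-\frac{(1-y)^3}{y}\Big).
\end{equation*}
This proves the first inequality in~(\ref{eq:to_check}).
It also gives ${\rho\ge4-G\ge3}$, and hence the lower bound on $\rho_r(\Gamma)$.

For the second inequality we may assume ${\varepsilon>0}$, so that ${0<\rho\varepsilon\le3}$.
We claim that:
\begin{equation*}
1-\rho y(1-y)=(\rho y/2-1)^2+\rho\varepsilon y^2/4\ge\rho\varepsilon y^3/3.
\end{equation*}
This is clear for ${y\le3/4}$.
For ${y>3/4}$ it follows from:
\begin{equation*}
(\rho y/2-1)^2\ge(3y/2-1)^2=y^2(y-3/4)+(1-y)^3.
\end{equation*}
With~(\ref{eq:root}), the claim yields ${\rho\varepsilon\le3G}$.
Lemma~\ref{lem:cone}(b) now gives safety.
\end{proof}

\begin{remark}
For ${\Gamma=1}$, $\Theta$ is a rescaled section of the partial theta function ${\sum_jz^j\rho^{-j^2/2}}$.
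The numbers $\rho_r(1)$ are the thresholds for real zeros found in~\cite{Katkova2003}.
They equal $4$, $3$ and ${1+\sqrt5}$ for ${r=2,3,4}$, and they converge to ${3.2336\ldots}$
Theorem~\ref{thm:geometric} shows that the saving relative to $4$ depends on knowledge of the gains: at every depth it is at most $\Gamma^{-2}$.
\end{remark}

\begin{remark}
No tuning of~(\ref{eq:cascade}), geometric or not, comes close to the ratio one that~\cite{Molnar2022} obtains under exponential tracking.
By Lemma~\ref{lem:necessary}, safety always requires ${\lambda_2\ge2\alpha}$.
This constant is optimal over all depths and tunings.
The known bandwidths ${\kappa_j=jr\alpha/(r-j+1)}$ give ${p(-s)=(1+s/(r\alpha))^r}$.
This is a series of first-order lags, hence safe, and ${\kappa_2/\alpha\to2}$ as ${r\to\infty}$.
\end{remark}

\section{APPLICATIONS AND A COUNTEREXAMPLE}
\label{sec:examples}

\begin{example}[Point mass]
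Consider ${m\ddot h=K_{\rm D}(v_2-\dot h)}$ with ${m\in[m_{\min},m_{\max}]}$.
Here ${r=2}$, and ${\lambda_2=K_{\rm D}/m_{\max}}$ is the rate $\lambda$ that~\cite{Molnar2022} associates with this controller.
Theorem~\ref{thm:linear} reduces to critical damping, ${\alpha^*=\lambda/4}$.
This is consistent with the simulations in~\cite{Molnar2022}, which use round obstacles and ${\lambda=1}$.
They are safe for ${\alpha=0.1,0.2}$ and unsafe for ${\alpha=0.5,1}$.

Along a braking run the command is nondecreasing, so ${v_2\ge x_2}$, and the run solves:
\begin{equation*}
\ddot H+\lambda\dot H+\lambda\varphi(H)=0.
\end{equation*}
This is the traveling wave equation of Fisher--KPP type with speed $\lambda$ and reaction term $\lambda\varphi$; see~\cite{Hadeler1975}.
By Theorem~\ref{thm:nonlinear}, safety is positivity of the wave profile.
For instance, take:
\begin{equation*}
\varphi(h)=\tfrac12\lambda D\,\eta^2(2-\eta),\qquad\eta=\min\{h/D,1\}.
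\end{equation*}
Substitution shows that the run from $D$ satisfies ${\dot H=-\lambda H(1-H/(2D))}$, so it stays positive.
This $\varphi$ is safe, and at distance $D$ it allows twice the speed of any safe linear gain.
\end{example}

\begin{example}[Geofence]
Let the signals in~(\ref{eq:cascade}) be vectors in $\mathbb R^n$, with scalar gains.
Let the safe set be a convex polytope with nonempty interior, and impose~(\ref{eq:safe_velocity}) with ${\varphi(h)=\alpha h}$ for each facet.
Projecting onto each facet normal shows that the conditions of Theorems~\ref{thm:linear} and~\ref{thm:geometric} remain sufficient.
They remain necessary, since a small copy of an unsafe motion, placed near the relative interior of one facet, satisfies the constraints of the other facets.
For example, take velocity, attitude and rate loops with bandwidths in ${[2,3]}$, ${[12,15]}$ and ${[60,90]\,{\rm s^{-1}}}$.
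Then ${F(s)=s-s^2/2+s^3/30-s^4/1800}$ and ${\alpha^*\approx0.539\,{\rm s^{-1}}}$.
\end{example}

\begin{example}[Collision under commands to retreat]\label{ex:retreat}
Fix any ${\rho\in(1,4)}$.
Take ${r=3}$, ${g_2=g_3=1}$, ${k_2\in[\vartheta,1]}$ and ${k_3=\rho}$, so that ${\lambda_3=\rho\Lambda_2}$.
The velocity obeys:
\begin{equation*}
\ddot x_2+\rho\dot x_2+\rho k_2(x_2-v_2)=0.
\end{equation*}
For ${v_2=0}$, the positive definite form ${W=\dot x_2^2+\rho x_2\dot x_2+\rho^2x_2^2/2}$ satisfies:
\begin{equation*}
\dot W=-\rho(\dot x_2+k_2x_2)^2-\rho k_2(\rho-k_2)x_2^2.
\end{equation*}
Thus, for each ${\vartheta\in(0,1]}$, the tracking loops are exponentially stable, uniformly over gain histories.

Start from rest with ${k_2=1}$, and command ${v_2=1}$ on ${[0,1]}$ and ${v_2=0}$ afterwards.
Since ${\rho<4}$, the response oscillates, so ${\dot x_2(T)+\rho x_2(T)<0}$ at some ${T>1}$.
Switch to ${k_2=\vartheta}$ at that time.
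Integrating the equation gives:
\begin{equation*}
\int_T^\infty x_2\,{\rm d}t=\frac{\dot x_2(T)+\rho x_2(T)}{\rho\vartheta}.
\end{equation*}
Fix $\vartheta$ so small that the total displacement is negative.

Now repeat the pulse and the gain schedule with a long period.
By uniform exponential stability, each pulse still contributes the same negative total displacement, and superposition gives ${h(t)\to-\infty}$.
The same holds for pulses of any positive height.
The robot therefore hits the wall from any initial distance under arbitrarily small commands ${v_2\ge0}$.
These satisfy~(\ref{eq:safe_velocity}) for every $\varphi$, so no barrier gain is safe.
In particular, the advice to choose $\alpha$ small enough~\cite[Rem.~1]{Molnar2022} does not extend from exponential tracking of the safe velocity to exponentially stable tracking loops.
\end{example}

\section{CONCLUSIONS}
\label{sec:conclusions}

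We studied the method of~\cite{Molnar2022} at a flat wall, for uncertain integrator chains driven from rest by nested proportional loops.
If the tracking loops are separated by a factor of four, one polynomial gives the largest safe linear barrier gain, and the braking runs of one worst-case robot characterize the safe nonlinear gains.
With any smaller factor, there are stable cascades for which no barrier gain is safe.
For geometric spacing, the threshold is exact at every depth and uncertainty.

Curved obstacles, inertia matrices that couple normal and tangential motion, and loops with integral action are not covered.
The exact limits for uncertain cascades in these settings are left for future work.

\end{document}
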